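# An elementary proof that the uniform is the least favorable univariate log-concave distribution for the Gap statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Tibshirani, Walther and Hastie that, for a log-concave distribution on the line, the population $k$-means error is at least $1/k^2$ times the variance, with equality for the uniform. The idea is that the cube root of the within cluster sum of squares is subadditive over adjacent intervals. Only calculus and inequalities between means are needed. We also deduce their multivariate theorem for log-concave distributions, in a quantitative form valid for each $k\ge 2$.

## 1 Introduction

Dividing data into $k$ groups lowers the within cluster sum of squares whether or not any groups are present. The Gap statistic of Tibshirani, Walther & Hastie (2000) therefore measures the observed reduction against that of a reference distribution. Their main theorem identifies the right reference in one dimension: no log-concave distribution has a larger proportional reduction than the uniform.

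Their argument is the only earlier proof known to us. It smooths the density, passes to the quantile function, and compares two multiple integrals involving all $k$ clusters at once. The details of that comparison are omitted. Our purpose is to give a simpler proof with every step written out. It treats one interval at a time and works with the density as given. The number of clusters enters only at the end, through the inequality $(t_1+\dots+t_k)^3\le k^2(t_1^3+\dots+t_k^3)$ for $t_i\ge0$.

For background on the population $k$-means problem, also called optimal quantization, see Lloyd (1982) and Graf & Luschgy (2000). Section 4 compares our argument with earlier work, and Section 6 contains the proofs.

## 2 The population Gap statistic

Let $\mathcal S^p$ be the set of log-concave distributions on $\mathbf R^p$, that is, those having a log-concave density on the affine hull of their support. We exclude point masses. Every member of $\mathcal S^p$ has finite second moments. For $X\in\mathcal S^p$ put

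$$\mathrm{MSE}_X(k)=\inf_{|A|=k}\mathrm E\min_{\mu\in A}\|X-\mu\|^2,\qquad \rho_X(k)=\frac{\mathrm{MSE}_X(k)}{\mathrm{MSE}_X(1)},$$

where $A$ ranges over the $k$-point subsets of $\mathbf R^p$. When $p=1$ we have $\mathrm{MSE}_X(1)=\operatorname{Var}X$.

The population Gap statistic with reference $X^*$ is $g(k)=\log\rho_{X^*}(k)-\log\rho_X(k)$. The reference is *least favorable* if $g(k)\le0$ for every $X\in\mathcal S^p$ and every $k$. This says that $X^*$ minimizes each $\rho_X(k)$.

## 3 The reference distribution

Here is the main theorem of Tibshirani et al. (2000).

**Theorem 1** *Let $p=1$ and let $U$ be uniform on $[0,1]$. For every $k\ge1$,*

$$\inf_{X\in\mathcal S^1}\rho_X(k)=\rho_U(k)=\frac1{k^2}.\tag{1}$$

To describe the proof, let $X\in\mathcal S^1$ have density $f$, and let $J$ be the interior of its support. On this open interval $\log f$ is finite and concave, so $f$ is positive and continuous. For $a<b$ in $J$, the cluster $[a,b]$ has mass, mean and sum of squares

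$$M=\int_a^b f(x)\,dx,\qquad m=\frac1M\int_a^b xf(x)\,dx,\qquad V(a,b)=\int_a^b(x-m)^2f(x)\,dx.$$

If $f$ is constant, $V(a,b)^{1/3}$ is proportional to $b-a$, and so it adds over adjacent intervals. We show that for every log-concave $f$ it is subadditive. Log-concavity enters through a bound on the variance.

**Lemma 1** *A positive, continuous, log-concave probability density on a compact interval $[a,b]$, with mean $m$ and variance $\sigma^2$, satisfies*

$$3\sigma^2\le(m-a)(b-m).\tag{2}$$

**Lemma 2** *Let $X\in\mathcal S^1$. For $a<c<b$ in $J$,*

$$V(a,b)^{1/3}\le V(a,c)^{1/3}+V(c,b)^{1/3}.\tag{3}$$

The factor 3 in (2) is exactly what the cube root in (3) requires, and the cube root in turn gives the $k^2$ in (1).

Applying Theorem 1 in suitable coordinates settles the multivariate case. The last assertion below contains Theorem 2 of Tibshirani et al. (2000), whose proof lets $k\to\infty$.

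**Theorem 2** *Let $p>1$ and $k\ge2$. If $X\in\mathcal S^p$ has covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, then*

$$\mathrm{MSE}_X(k)\ge\frac{\lambda_1}{k^2}+\frac{\lambda_2+\dots+\lambda_p}{(k-1)^2}.\tag{4}$$

*Consequently $\inf_{X\in\mathcal S^p}\rho_X(k)=1/k^2$, and any distribution attaining this infimum is supported on a line.*

## 4 Other approaches

Tibshirani et al. (2000) first reduce to a differentiable density, using Ibragimov's theorem on convolutions. They then work with the quantile function $Q$. In our notation, set

$$H(z)=\int_0^{1-z}\{Q(u+z)-Q(u)\}^2\,du.$$

Define $H_i$ in the same way for the conditional distribution on the $i$th cluster, and let $p_i$ be the mass of that cluster. The variance is $\int_0^1H$ and the within cluster error is $\int_0^1\sum_i p_iH_i$. They state that the required inequality between these integrals follows from the concavity of $f\circ Q$ and Hölder's inequality.

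That step carries the whole of the lower bound, and it cannot be done separately for each $z$. For example, cut the standard exponential distribution at its $0.9$ quantile. Then $H_2=H$ by lack of memory, and $H_1(z)\le81z^2$ because the first conditional quantile function has slope at most 9. For $z\le1/2$, the range $1-2z<u<1-z$ gives $H(z)\ge z(\log2)^2$. Hence $0.9H_1(z)+0.1H_2(z)<H(z)/4$ for small $z$. Our proof has no need of this comparison, the smoothing, or the quantile function.

Information theory supplies other lower bounds; see Merhav (2026). Shannon's bound is $\mathrm{MSE}_X(k)\ge e^{2h}/(2\pi ek^2)$, where $h$ is the differential entropy. It reaches $\operatorname{Var}X/k^2$ only for the normal distribution. Merhav's hypothesis testing bound is exact for the uniform, but is expressed through the density rather than the variance.

Several of our ingredients have precedents. A cube root, that of the density, governs optimal quantization as $k\to\infty$ (Panter & Dite 1951). The cost $V$ obeys a quadrangle inequality that underlies fast algorithms for one-dimensional clustering (Wu 1991); our proof of Lemma 2 shows that $V^{1/3}$ obeys the opposite inequality when $f$ is log-concave. Differentiating truncated moments with respect to an endpoint is a familiar device, see for instance Burdett (1996). Without the factor 3, inequality (2) holds for every distribution on $[a,b]$ (Bhatia & Davis 2000). We know of no earlier statement of either lemma, although Lemma 1 is elementary enough that one may exist.

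In Theorem 2, the idea of bounding the error one coordinate at a time comes from Tibshirani et al. (2000). We add a choice of coordinates in which two centers differ in just one entry. For $k=2$ this is the known reduction to a one-dimensional projection; see Bhadane & Wagner (2022).

## 5 Discussion

For $k=2$, the uniform distribution on a rectangular box attains equality in (4), as one sees by halving its longest side. So among log-concave distributions with a given covariance matrix, a box aligned with the principal components minimizes $\rho_X(2)$. This lends some support to the principal component reference recommended by Tibshirani et al. (2000).

Their informal summary of Theorem 1 mentions unimodal distributions, while the theorem itself concerns $\mathcal S^1$. The distinction matters. An equal mixture of a point mass at 0 and $U[0,1]$ has variance $5/48$, and the centers $0$ and $2/3$ give error $1/54$. The ratio is $8/45<1/4$. Replacing the point mass by $U[0,\delta]$ for small $\delta$ gives a unimodal density with $\rho_X(2)<1/4$.

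## 6 Proofs

**Proof of Lemma 1:** Call the density $f$. Let $a\le x<y\le b$ and $z=(1-\theta)x+\theta y$ with $0\le\theta\le1$. By log-concavity, and because a weighted geometric mean is at least the corresponding harmonic mean,

$$f(z)\ \ge\ f(x)^{1-\theta}f(y)^{\theta}\ \ge\ \frac{(y-x)f(x)f(y)}{(z-x)f(x)+(y-z)f(y)}.\tag{5}$$

By Jensen's inequality, the average of the middle term over $\theta$ is at least $\sqrt{f(x)f(y)}$. Hence

$$\Big(\int_x^yf(z)\,dz\Big)^2\ge(y-x)^2f(x)f(y).\tag{6}$$

Comparing the outer terms of (5), clearing the denominator and integrating gives

$$\int_x^y\{(z-x)f(x)+(y-z)f(y)\}f(z)\,dz\ge(y-x)^2f(x)f(y).\tag{7}$$

Two points $s<t$ cut $[a,b]$ into pieces of lengths $u=s-a$, $v=t-s$ and $w=b-t$. Write

$$\langle h\rangle=\iint_{a<s<t<b}h\,f(s)f(t)\,ds\,dt,$$

so that $\langle v^2\rangle=\sigma^2$. Now integrate (6) and (7) over $a<x<y<b$. Both right sides become $\sigma^2$.

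The left side of (6) equals $2\iint_{x<s<t<y}f(s)f(t)\,ds\,dt$. Integrating out $x\in(a,s)$ and $y\in(t,b)$ turns it into $\langle2uw\rangle$. In the first term of (7), put $(s,t)=(x,z)$ and integrate out $y$ to get $\langle vw\rangle$. In the second, put $(s,t)=(z,y)$ and integrate out $x$ to get $\langle uv\rangle$. Thus

$$\langle2uw\rangle\ge\sigma^2,\qquad\langle uv+vw\rangle\ge\sigma^2.$$

Finally, $(m-a)(b-m)$ is the integral of $(s-a)(b-t)f(s)f(t)$ over $[a,b]^2$. Folding this square along its diagonal,

$$(m-a)(b-m)=\langle uw+(u+v)(v+w)\rangle=\langle2uw\rangle+\langle uv+vw\rangle+\langle v^2\rangle\ge3\sigma^2.\qquad\square$$

**Proof of Lemma 2:** Since $f$ is positive and continuous on $J$, the quantities $M$, $m$ and $V$ are continuously differentiable in $a<b$, with $a<m<b$ and $V>0$. Using $\int_a^b(x-m)f(x)\,dx=0$, we find

$$\frac{\partial V}{\partial b}=f(b)(b-m)^2,\qquad\frac{\partial V}{\partial a}=-f(a)(m-a)^2,\qquad\frac{\partial m}{\partial a}=\frac{f(a)(m-a)}M.$$

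So as the right endpoint moves, $V^{1/3}$ grows at the rate

$$R(a,b)=\frac{\partial V^{1/3}}{\partial b}=\frac{f(b)(b-m)^2}{3V^{2/3}}.$$

This rate is nondecreasing in $a$. Indeed,

$$\begin{aligned}\frac{\partial\log R}{\partial a}&=\frac{2f(a)(m-a)^2}{3V}-\frac{2f(a)(m-a)}{M(b-m)}\\&=\frac{2f(a)(m-a)}{3V(b-m)}\Big\{(m-a)(b-m)-\frac{3V}M\Big\}\ \ge\ 0\end{aligned}$$

by Lemma 1, applied to the density $f/M$ on $[a,b]$, whose variance is $V/M$. Since $V(c,t)\to0$ as $t\downarrow c$, it follows that

$$V(a,b)^{1/3}-V(a,c)^{1/3}=\int_c^bR(a,t)\,dt\le\int_c^bR(c,t)\,dt=V(c,b)^{1/3}.\qquad\square$$

**Proof of Theorem 1:** Fix a set $A$ of $k$ centers, and $a<b$ in $J$. Assigning each point to its nearest center cuts $[a,b]$ into at most $k$ intervals of positive length. Let $V_i$ be the value of $V$ on the $i$th of them. Then

$$V(a,b)\le\Big(\sum_iV_i^{1/3}\Big)^3\le k^2\sum_iV_i\le k^2\,\mathrm E\min_{\mu\in A}(X-\mu)^2.$$

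The three steps use Lemma 2 repeatedly, the convexity of $t^3$ for $t\ge0$, and the fact that the mean of an interval minimizes its squared error. As $[a,b]$ increases to $J$, the left side tends to $\operatorname{Var}X$. Hence $\rho_X(k)\ge1/k^2$.

For $U$, the midpoints of $k$ equal subintervals give error $1/(12k^2)=\operatorname{Var}U/k^2$, so the bound is attained. $\square$

**Proof of Theorem 2:** We use the theorem of Prékopa (1973) that marginals of a log-concave density are log-concave. It implies that every linear functional of $X$ is either constant or in $\mathcal S^1$.

Given a set $A$ of $k$ centers, choose an orthonormal basis $e_1,\dots,e_p$ with $e_1$ parallel to the difference of two of them. For $j\ge2$, the coordinate $e_j^T\mu$ then takes at most $k-1$ values on $A$. Put $\tau_j=\operatorname{Var}(e_j^TX)$. Theorem 1 gives

$$\mathrm E\min_{\mu\in A}\|X-\mu\|^2\ge\sum_{j=1}^p\mathrm E\min_{\mu\in A}(e_j^TX-e_j^T\mu)^2\ge\frac{\tau_1}{k^2}+\frac{\tau_2+\dots+\tau_p}{(k-1)^2}.$$

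Since $\tau_1\le\lambda_1$ and $\sum_j\tau_j=\sum_j\lambda_j$, this proves (4).

As $\mathrm{MSE}_X(1)=\sum_j\lambda_j$, we obtain $\rho_X(k)\ge1/k^2$. The inequality is strict unless $\lambda_2=\dots=\lambda_p=0$, that is, unless $X$ is supported on a line. The uniform distribution on a segment attains $1/k^2$. $\square$
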